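\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}
\pagestyle{plain}
\begin{center}
{\large\textbf{One-Dimensional Nonlinear Filtering with at Most Twice\\[1mm]
the Minimal Probability of Losing Lock}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent We study the tracking of a one-dimensional diffusion from
noisy measurements, with lock lost when the error leaves a given
interval. The noise intensities are constant, the initial state is
known, and the drift and measurement functions are measurable and grow
at most linearly. We construct a causal filter whose error,
given the measurements, is equally likely to exit at either end. At
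every noise level this filter outlasts any other continuous causal
filter more often than it is outlasted, and its probability of losing
lock by any given time is at most twice the minimum. In shift-invariant
models, such as Brownian phase tracking, its mean time to lose lock is
at least half the maximum. In general the same holds for the suprema of
the mean times over the initial data. The minimum noise energy filter,
which has been proposed as asymptotically optimal, falls short in
Brownian phase tracking by a factor that grows exponentially as the
noise vanishes.
\end{abstract}

\section{Introduction}

A nonlinear filter is usually judged by its error at a single instant.
The mean square criterion leads to the conditional mean, and the
minimum noise energy (MNE) criterion leads to the filter of Bellman and
Mortensen \cite{Mortensen}. For small noise the two are linked by the
large deviations of the posterior law on bounded time intervals
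\cite{Hijab}, \cite{JB}, \cite{RBA}. Synchronization and tracking
systems call for a criterion of another kind, because they work only
until the error first leaves a lock region. The relevant quantities are
then the probability of losing lock by a given time and the mean time
to lose lock (MTLL).

The MTLL of a given tracker, such as the phase locked loop (PLL), is
the solution of an exit problem \cite{Viterbi}, \cite{BS}. Much less is
known about optimization over all filters. Zeitouni and Zakai \cite{ZZ}
treated a tracking problem in which the sensor observes the error
itself. Ezri, Bobrovsky and Schuss \cite{EBS} gave an asymptotic
calculation of the MTLL of the noncausal MNE phase estimator. The work
closest to ours is that of Fischler and Schuss \cite{FS}, who posed the
problem of maximizing the MTLL over causal filters for a
one-dimensional diffusion. They expressed the survival probability
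through Zakai's equation with absorbing boundaries, and concluded from
a formal Laplace approximation that the MNE filter is optimal as the
noise level $\eps$ tends to zero. That argument provides no error bound.
Even a proof that some filter has the best exponential rate would leave
a factor $\exp\{o(\eps^{-2})\}$ undetermined.

In this paper we obtain bounds that hold for every $\eps$, with a
constant that does not depend on the model. We keep the scalar signal
and the constant noise intensities of \cite{FS}, and assume a known
initial state, a lock interval, and coefficients of at most linear
growth. We construct a \emph{balanced filter}, which moves the lock
interval so that the surviving posterior mass flows out equally through
its two ends (Theorem \ref{th:exist}). If $\tau^*$ is its time to lose
lock and $\tau$ is that of any other continuous causal filter, then
\[
 P(\tau<\tau^*)>P(\tau^*<\tau),\qquad
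 P(\tau^*\le t)\le 2P(\tau\le t)\quad\text{for all }t.
\]
In shift-invariant models, which include the linear Gaussian model and
Brownian phase tracking, we also have $E\tau\le2E\tau^*$. This holds
with $2+o(1)$ for autonomous models started at an equilibrium toward
which the drift pulls at least linearly, and with $2$ for all our
models after taking suprema over the initial data (Theorem
\ref{th:opt}). If the model is periodic and the lock interval is one
period, the filter can be read off the ordinary posterior density, and
the factor $2$ holds against noncausal estimators too (Theorem
\ref{th:per}). Finally, in Brownian phase tracking the balanced filter
is at least as good as the PLL, while the MNE filter is exponentially
worse (Theorem \ref{th:mne}). Thus the conclusion of \cite{FS} does not
hold in general, and a different filter is needed.

Several ideas are borrowed. The pairwise comparison is modeled on
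Pitman's closeness criterion \cite{Pitman}, for which the posterior
median is optimal in static problems \cite{GS}. The factor $2$ arises
as in the approximation of vertex cover \cite{BE}, by discarding equal
weights from two alternatives that cannot both be kept. Alternating
free evolution with the cutting of tails is a familiar way to
approximate free boundary problems \cite{DFPS}, and our passage from
weak limits to an adapted limit follows Gy\"ongy and Krylov \cite{GK}.
The bound for the MNE filter uses a two-hypothesis argument in the
manner of Ziv and Zakai \cite{ZivZakai}.

\section{Formulation}\label{sec:form}

The signal $x(t)\in\R$ and the measurements $y(t)$, which may be vector
valued, satisfy
\begin{equation}\label{model}
 dx=m(x,t)\,dt+\eps\sigma\,dw,\qquad dy=h(x,t)\,dt+\eps\rho\,d\nu,
 \qquad x(0)=x_0,\quad y(0)=0.
\end{equation}
Here $w,\nu$ are independent standard Brownian motions, $x_0$ is known,
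and $\eps,\sigma,\rho$ are arbitrary positive constants. Throughout,
$m$ and $h$ are Borel functions with
\begin{equation}\label{growth}
 |m(x,t)|+|h(x,t)|\le K(1+|x|).
\end{equation}
Let $Q$ be the law under which $(x-x_0)/(\eps\sigma)$ and
$y/(\eps\rho)$ are independent standard Brownian motions, and let $W$
be the law of $x$ under $Q$. The system (\ref{model}) has a unique weak
solution, which is strong Markov. On events determined by time $t$, its
law $P$ has the density
\[
 \Lambda_t=\exp\left\{\frac1{\eps^2\sigma^2}\int_0^t\Big(m\,dx-\tfrac12m^2\,ds\Big)
 +\frac1{\eps^2\rho^2}\int_0^t\Big(h\cdot dy-\tfrac12|h|^2\,ds\Big)\right\}
\]
with respect to $Q$, and $\Lambda$ is a positive continuous
$Q$-martingale \cite[\S\S3.5, 5.3, 5.4]{KS}. We write $E$ for
expectation under $P$, and $E_W$ for integration over $x$ with $y$ held
fixed.

A \emph{filter} is a continuous process $\hat x(t)$ adapted to the
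filtration $\mathcal Y_t$ of the measurements. The lock interval is
$(-a,a)$, and the time to lose lock is
\[
 \tau=\inf\{t:\ |x(t)-\hat x(t)|\ge a\}.
\]
The MTLL is $E\tau$. It is the expectation of the conditional MTLL
$\int_0^\infty P(\tau>t\mid\mathcal Y_t)\,dt$ used in \cite{FS}. We
denote by $V(\xi,s)$ the supremum of the MTLL over all filters when the
system starts from the known state $\xi$ at time $s$, durations being
counted from $s$. We abbreviate $V=V(x_0,0)$.

Let $x^*$ be a filter with $x^*(0)=x_0$, let $\tau^*$ be its time to
lose lock, and let $\chi=\pm1$ be the sign of $x(\tau^*)-x^*(\tau^*)$.
We call $x^*$ \emph{balanced} if
\begin{equation}\label{bal}
 E[\chi\,Z(\tau^*);\ \tau^*<\infty]=0
\end{equation}
for every bounded $\mathcal Y_t$-progressive process $Z$. Thus, given
the exit time and the measurements up to that time, the two ends are
equally likely. Formally, the solution $\varphi(e,t)$ of the absorbed
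Zakai equation of \cite{FS} satisfies the additional condition
$\varphi_e(-a,t)+\varphi_e(a,t)=0$. If (\ref{bal}) holds for all $Z$
that vanish after a $\mathcal Y_t$-stopping time $S\le\infty$, we say
that $x^*$ is balanced up to $S$.

\begin{lemma}\label{lem:comp}
Let $x^*$ be balanced up to $S$, let $\hat x$ be any filter, and put
$B=\{\tau^*\le S,\ \tau^*<\infty\}$. Then
\begin{equation}\label{comp}
 P(\tau^*<\tau,\,B)\le\tfrac12P(B),\qquad
 P(\tau^*<\tau,\,B)\le P(\tau<\tau^*,\,B).
\end{equation}
The second inequality is strict unless $\hat x=x^*$ on $[0,S)$ almost
surely. Two filters that are balanced up to $S$ coincide on $[0,S)$.
\end{lemma}

\begin{proof}
Put $d=\hat x-x^*$ and $B_\pm=B\cap\{\pm\chi\,d(\tau^*)>0\}$. Taking
$Z(t)=1_{\{t\le S\}}\sgn d(t)$, with $\sgn0=0$, gives
$P(B_+)=P(B_-)\le P(B)/2$. On $B$ we have
\[
 \chi\,[x(\tau^*)-\hat x(\tau^*)]=a-\chi\,d(\tau^*).
\]
Hence $\tau\le\tau^*$ on $B\setminus B_+$. On $B_-$ the error of
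$\hat x$ exceeds $a$ in modulus at the time $\tau^*>0$, so
$\tau<\tau^*$ by continuity. This proves (\ref{comp}), with strict
second inequality whenever $P(B_+,\,\tau<\tau^*)>0$.

Suppose the filters differ before $S$ with positive probability. Then
there are fixed times $0<s_1<s_2$ such that, with positive probability,
$s_2<S$ and $d$ has one sign, say $d>0$, on $[s_1,s_2]$. For such
measurements consider the paths $x$ with
\begin{gather*}
 |x-x^*|<a\ \text{ on }[0,s_1],\qquad x(s_1)<\hat x(s_1)-a,\\
 x>x^*-a\ \text{ on }[s_1,s_2],\qquad x(s_2)>x^*(s_2)+a.
\end{gather*}
They form a nonempty open set, which has positive $W$-measure. On it
$\tau\le s_1<\tau^*<s_2$ and $B_+$ occurs. Since $x$ is independent of
the measurements under $Q$, and $P$ is equivalent to $Q$ up to time
$s_2$, we get $P(B_+,\,\tau<\tau^*)>0$.

If both filters were balanced up to $S$ and differed before $S$, the
strict inequality would give
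$P(\tau^*<\tau,\,\tau^*\le S)<P(\tau<\tau^*,\,\tau\le S)$. Exchanging
their roles would give the opposite inequality.
\end{proof}

The same proof applies to randomized filters. By this we mean that
$\mathcal Y_t$ is replaced by a larger filtration which, under $Q$, is
independent of $x$ and keeps $y/(\eps\rho)$ a Brownian motion, and that
$P$ is again defined by $\Lambda$.

It remains to show that a balanced filter exists. We shall use three
classical facts. For a standard Brownian motion $w$ and $\lambda>0$,
\begin{equation}\label{tail}
 \Pr\Big\{\max_{[0,\theta]}w\ge\lambda\Big\}\le e^{-\lambda^2/(2\theta)}.
\end{equation}
If an open set $O\subset C[0,1]$ contains the linear path from $0$ to
$b$, then by Schilder's theorem \cite[\S5.2]{DZ}
\begin{equation}\label{schilder}
 \Pr\{w(\theta\,\cdot)\in O\}\ge e^{-(b^2+o(1))/(2\theta)}\qquad(\theta\to0).
\end{equation}
Finally, a Gaussian measure $\Gamma$ on $\R^n$ is log-concave
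\cite{Prekopa}: for convex sets $A,A'$ and $0<\lambda<1$,
$\Gamma(\lambda A+(1-\lambda)A')\ge\Gamma(A)^\lambda\Gamma(A')^{1-\lambda}$.

\section{Discretization with trimmed tails}\label{sec:disc}

In this section $m$ and $h$ are bounded, and $x$ and $a$ are rescaled
so that $\eps\sigma=1$. On the grid $t_k=k\Delta$ we define centers
$c_k$ recursively. Set $c_0=x_0$, and for $k\ge1$ let
\[
 \mu_k(d\xi)=E_W\big[\Lambda_{t_k};\ |x(t_j)-c_j|<a\text{ for }j<k,\ x(t_k)\in d\xi\big].
\]
For $Q$-almost every $y$ this measure is finite and equivalent to
Lebesgue measure. Therefore there is exactly one $c_k$ with
\begin{equation}\label{trim}
 \mu_k\big((-\infty,c_k-a]\big)=\mu_k\big([c_k+a,\infty)\big).
\end{equation}
One step of the recursion thus propagates the unnormalized posterior by
Zakai's equation for time $\Delta$, and then cuts off two tails of
equal mass so that an interval of length $2a$ remains. The center $c_k$
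is $\mathcal Y_{t_k}$-measurable. Hence the polygon $x^\Delta$ with
$x^\Delta(0)=x_0$ and $x^\Delta(t_{k+1})=c_k$ is a filter. We also write
$c(t_k)$ for $c_k$.

Fix $y$, so that the $c_k$ are numbers. We say that a path $x$ is
\emph{removed} at the first grid time $\zeta=t_k$ with
$|x(t_k)-c_k|\ge a$. Let $U_k$ and $D_k$ be the sets of paths removed
at $t_k$ at the upper and the lower end, respectively. For a set $I$ of
indices let $U_I$ and $D_I$ be the corresponding unions. Summing
(\ref{trim}) gives
\begin{equation}\label{dbal}
 E_W[\Lambda_\zeta;U_I]=E_W[\Lambda_\zeta;D_I].
\end{equation}
The weight $\Lambda$ can be eliminated if the size of an event is
measured by
\[
 r(A)=\sqrt{-\log W(A)}\in[0,\infty].
\]

\begin{lemma}\label{lem:r}
For $Q$-almost every $y$ and every $T$ there is $C=C(y,T)$ such that
$|r(U_I)-r(D_I)|\le C$ for all $\Delta$ and all nonempty
$I\subset\{k\ge1:t_k\le T\}$.
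\end{lemma}

\begin{proof}
It suffices to take integer $T$. Under $Q$, $\log\Lambda$ is a
continuous semimartingale whose drift and quadratic variation are
bounded on $[0,T]$. So $G=\max_{[0,T]}|\log\Lambda|$ has Gaussian
tails, and for some $\alpha>0$ we have $M=E_We^{\alpha G^2}<\infty$ for
almost every $y$. Let $W(A)>0$ and $p=1+r(A)$. Since
$pG\le\alpha G^2+p^2/(4\alpha)$, Jensen's inequality gives
\[
 E_W[e^G\mid A]\le\big(Me^{p^2/(4\alpha)+r(A)^2}\big)^{1/p}\le e^{C_0(1+r(A))},
 \qquad C_0=\log M+\frac1{4\alpha}+1.
\]
Also $E_W[e^{-G}\mid A]\ge1/E_W[e^G\mid A]$. Therefore, for
$A\subset\{\zeta\le T\}$,
\[
 \big|\log E_W[\Lambda_\zeta;A]+r(A)^2\big|\le C_0(1+r(A)).
\]
By (\ref{dbal}), $r=r(U_I)$ and $r'=r(D_I)$ satisfy
$|r^2-r'^2|\le C_0(2+r+r')$. Hence $|r-r'|\le2C_0+2$.
\end{proof}

For the rest of the section $y$ is as in Lemma \ref{lem:r}. We show
first that the trimming does not exhaust the mass in finite time.

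\begin{lemma}\label{lem:mass}
For every $T$, $\liminf_{\Delta\to0}W(\zeta>T)>0$.
\end{lemma}

\begin{proof}
Let $s<s+\theta\le T$ be grid times, and shift the $x$-axis so that
$c(s)=0$. Put $A=\{\zeta>s\}$ and $A'=\{\zeta>s+\theta\}$. Split $A$
into $A_1,A_2,A_3$ according as $x(s)$ lies in $(-a,-a/3)$,
$[-a/3,a/3]$ or $(a/3,a)$. These are convex sets determined by finitely
many coordinates, and $\frac12(A_1+A_3)\subset A_2$. By log-concavity,
$W(A_2)^2\ge W(A_1)W(A_3)$. By symmetry we may assume
$W(A_1)\le W(A_3)$, and then $r(A_2)\le r(A_1)$.

Let $B=A\cap\{\max_{[s,s+\theta]}|x-x(s)|\ge a/4\}$. Among the indices
with $s<t_k\le s+\theta$ define
\[
 I=\{k:c_k<-5a/12\},\qquad I'=\{k:c_k<a/4\},\qquad J=\{k:c_k>5a/12\}.
\]
During $[s,s+\theta]$, the paths of $A\setminus B$ stay in
$(-5a/4,5a/4)$, those of $A_2\setminus B$ in $(-7a/12,7a/12)$, and those
of $A_3\setminus B$ in $(a/12,5a/4)$. It follows that
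\begin{align*}
 A_2&\subset A'\cup B\cup U_I\cup D_J, & D_I\cup U_J&\subset B,\\
 A_3&\subset A'\cup B\cup U_{I'}\cup D_J, & D_{I'}&\subset B\cup A_1 .
\end{align*}
If at most four sets cover a set $F$, one of them has $r\le r(F)+2$.
With $R=\min\{r(A'),r(B)\}$, Lemma \ref{lem:r} therefore gives
\[
 R\le r(A_2)+C+2,\qquad \min\{R,r(A_1)\}\le r(A_3)+C+4.
\]
Since $r(A_2)\le r(A_1)$ and $\min\{r(A_2),r(A_3)\}\le r(A)+2$, we
obtain $R\le r(A)+C_1$, where $C_1=2C+8$.

By (\ref{tail}) and the Markov property,
$r(B)^2\ge r(A)^2+a^2/(32\theta)-\log2$. Put $\beta=a^2/[32(C_1+1)^2]$.
If $\theta\le\beta/(1+r(A))$, then $r(B)>r(A)+C_1$, and so
\begin{equation}\label{step}
 r(A')\le r(A)+C_1.
\end{equation}
Choose $N$ with $\sum_{i=0}^{N-1}\beta/[2(1+iC_1)]>T$, and let
$\Delta\le\beta/[2(1+NC_1)]$. Start from $s=0$, where $r(A)=0$, and
apply (\ref{step}) repeatedly. At stage $i=0,1,\dots$ take for $\theta$
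the largest multiple of $\Delta$ not exceeding $\beta/(1+iC_1)$,
shortening the last stage so that it ends at the last grid time in
$[0,T]$. At most $N$ stages are needed, so $r(\{\zeta>T\})\le NC_1$.
\end{proof}

Next we show that the centers cannot move abruptly, because a fast move
would remove far more mass at the trailing end than at the leading end.

\begin{lemma}\label{lem:equi}
If $\Delta_n\to0$, the polygons $x^{\Delta_n}$ are equicontinuous on
bounded intervals.
\end{lemma}

\begin{proof}
Otherwise, along a subsequence, there are a time $t\ge0$ and two
sequences of grid times tending to $t$ at which the centers $c^n$
differ by at least a fixed positive amount. We pass to further
subsequences without comment.

\emph{The case $t=0$.} Take $x_0=0$. For some $\delta\in(0,a/2)$, the
first grid time $\theta_n$ with $|c^n(\theta_n)|\ge\delta$ tends to
$0$. By symmetry assume $c^n(\theta_n)\ge\delta$, and let
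$I=\{k:t_k\le\theta_n,\ c^n_k>0\}$. Consider a path that stays in
$(-a,a-\delta)$ on $[0,\theta_n]$ and ends below $-a+\delta$. It is
removed by time $\theta_n$, necessarily at the lower end and at a step
with $c_k^n>0$. So it belongs to $D_I$. Every path of $U_I$ reaches the
level $a$ by time $\theta_n$. By (\ref{schilder}) and (\ref{tail}),
\[
 r(D_I)\le\frac{a-\delta/2+o(1)}{\sqrt{2\theta_n}},\qquad
 r(U_I)\ge\frac a{\sqrt{2\theta_n}},
\]
which contradicts Lemma \ref{lem:r}.

\emph{The case $t>0$.} We may assume that for each $j$ the maximum and
the minimum of $c^n_k$ over $|t_k-t|\le1/j$ converge in
$[-\infty,\infty]$ as $n\to\infty$. Let $c^+$ and $c^-$ be the monotone
limits of these values as $j\to\infty$. There are grid times
$s_n^\pm\to t$ with $c^n(s_n^\pm)\to c^\pm$. Put $b_1=c^+-a$ and
$b_2=c^-+a$. By Lemma \ref{lem:mass}, $W(\zeta_n>t+1)\ge p>0$ for large
$n$. A path with $\zeta_n>t+1$ satisfies $x(s_n^+)>c^n(s_n^+)-a$ and
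$x(s_n^-)<c^n(s_n^-)+a$, so continuity of the paths gives
\begin{equation}\label{gap}
 W\big(\zeta_n>t+1,\ \text{and}\ x(t)<b_1\text{ or }x(t)>b_2\big)\to0.
\end{equation}
Hence $W(b_1\le x(t)\le b_2)\ge p$, which forces $b_1<b_2$. As
$c^-\le c^+$, both $c^\pm$ are finite, and $\omega=c^+-c^->0$ by our
assumption. By symmetry we may suppose that $\theta_n=s_n^+-s_n^->0$.

Choose $\eta>0$ such that $10\eta<\min\{\omega,b_2-b_1\}$ and $x(t)$ is
within $3\eta$ of $\{b_1,b_2\}$ with $W$-probability less than $p/4$.
Then choose $t'\in(0,t)$ so close to $t$ that
$W(|x(t)-x(t')|>\eta)<p/4$ and, for large $n$,
\begin{equation}\label{range}
 c^--\eta<c^n_k<c^++\eta\qquad\text{whenever }|t_k-t|\le t-t'.
\end{equation}
By (\ref{gap}), $W(\zeta_n>t',\ b_1+2\eta\le x(t')\le b_2-2\eta)\ge p/4$
for large $n$. At the times in (\ref{range}), no path is removed while
it is in $(b_1+\eta,b_2-\eta)$. Since $s_n^--t'\to t-t'>0$, the Markov
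property gives a constant $p'>0$ such that, for large $n$,
\[
 W\big(\zeta_n>s_n^-,\ b_1+2\eta\le x(s_n^-)\le b_1+3\eta\big)\ge p'.
\]

Let $I=\{k:s_n^-<t_k\le s_n^+,\ c_k^n>c^+-3\eta\}$. Suppose that during
$[s_n^-,s_n^+]$ a path of the last event stays at distance less than
$5\eta$ from $x(s_n^-)$, and that it ends more than $4\eta$ below
$x(s_n^-)$. It remains in $(b_1-3\eta,b_1+8\eta)$, so by (\ref{range})
it is not removed at the upper end. It ends below $b_1-\eta$, which is
less than $c^n(s_n^+)-a$ for large $n$. Hence it is removed at the
lower end, at a step with $c_k^n-a>b_1-3\eta$, and it belongs to $D_I$.
On the other hand, for large $n$ a path of $U_I$ is below $b_2+\eta$ at
time $s_n^-$ and reaches $b_2+\omega-3\eta$ by time $s_n^+$, so it
rises by more than $6\eta$. By (\ref{schilder}) and (\ref{tail}), for
large $n$,
\[
 r(D_I)\le\frac{5\eta}{\sqrt{2\theta_n}},\qquad
 r(U_I)\ge\frac{6\eta}{\sqrt{2\theta_n}}.
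\]
Since $\theta_n\to0$, this again contradicts Lemma \ref{lem:r}.
\end{proof}

\section{The limit of the discrete process}\label{sec:limit}

We continue with bounded $m$ and $h$. Take any two sequences
$\Delta_n,\Delta_n'\to0$. Lemma \ref{lem:equi} holds for almost every
$y$, so the laws under $Q$ of
$(x,y,\Lambda,x^{\Delta_n},x^{\Delta'_n})$ are tight for locally uniform
convergence. Let $(x,y,\Lambda,c,c')$ be a weak limit point, and denote
its law by $Q$ as well. Independence is preserved by weak limits. So $x$
is independent of $(y,c,c')$, and the increments of $y$ after time $t$
are independent of $(y,c,c')$ up to time $t$. Thus $c$ and $c'$ are
randomized filters for the filtration generated by $(y,c,c')$, and both
start at $x_0$. We show that they are balanced.

Let $\tau$ and $\chi$ be the exit time and the exit sign of $c$. Let
$\zeta_n$ be the removal time for the step $\Delta_n$, and let
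$\chi_n=\pm1$ according as the removal is at the upper or the lower
end. For fixed $c$ and $t$, the function
$b\mapsto W(\max_{[0,t]}|x-c|\le b)$ is positive on $(0,\infty)$. It is
log-concave, as a limit of the analogous functions for finite sets of
times, and is therefore continuous there. Consequently, almost surely,
$\max_{[0,t]}|x-c|>a$ for every rational $t>\tau$, while this maximum
is less than $a$ for $t<\tau$. In a Skorokhod representation of the
weak convergence we therefore have $\zeta_n\to\tau$ almost surely, and
$\chi_n\to\chi$ on $\{\tau<\infty\}$.

By (\ref{trim}), for continuous $f$ of compact support and bounded
continuous $F$,
\[
 E_Q\big[\Lambda_{\zeta_n}\chi_n\,f(\zeta_n)\,F(y,x^{\Delta_n},x^{\Delta_n'})\big]=0.
\]
The integrands are uniformly integrable, because $\max_{[0,T]}\Lambda$
has a fixed law with finite mean. Hence
$E_Q[\Lambda_\tau\chi f(\tau)F(y,c,c')]=0$. By the monotone class
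theorem, $fF$ may be replaced by any bounded measurable function of
$(\tau,y,c,c')$ that vanishes for $\tau>T$. For a bounded progressive
$Z$, optional stopping now gives
\[
 E[\chi Z(\tau);\ \tau\le T]=E_Q[\Lambda_\tau\chi Z(\tau);\ \tau\le T]=0 .
\]
Letting $T\to\infty$ shows that $c$ is balanced, and so is $c'$.

By Lemma \ref{lem:comp}, $c=c'$. Every limit point is thus concentrated
on the diagonal, so $x^{\Delta_n}-x^{\Delta_n'}\to0$ in probability.
The two sequences were arbitrary, so $x^\Delta$ is Cauchy in
probability as $\Delta\to0$. Its limit $x^*$ is continuous and adapted
to the measurements alone. It is balanced, because
$(x,y,\Lambda,x^*,x^*)$ is one of the limit points just considered.

Now assume only (\ref{growth}). For $N>|x_0|+a$ let $x_N^*$ be the
balanced filter of the model in which $m$ and $h$ are replaced by $0$
for $|x|>N$. Let $S_N$ be the first time that $|x_N^*|=N-a$. Until lock
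is lost or $S_N$ is reached we have $|x|\le N$, so the two models have
the same density $\Lambda$. Hence $x_N^*$ is balanced up to $S_N$ in the
original model. By Lemma \ref{lem:comp}, for $N'>N$ the filters $x_N^*$
and $x_{N'}^*$ agree up to $S_N\wedge S_{N'}$, which must then equal
$S_N$. They therefore define one continuous adapted process $x^*$ on
$[0,S_\infty)$, where $S_\infty=\lim S_N$. If $S_\infty<\infty$, then
$x^*$ is unbounded on $[0,S_\infty)$ while $x$ is bounded, so
$\tau^*<S_\infty$. Thus $\tau^*<\infty$ implies $\tau^*\le S_N$ for some
$N$, and (\ref{bal}) follows by dominated convergence. We have proved
the following.

\begin{theorem}\label{th:exist}
If $m$ and $h$ are bounded Borel functions, then for all
$\eps,\sigma,\rho,a>0$ the model (\ref{model}) has exactly one balanced
filter $x^*$. The polygons $x^\Delta$ defined by (\ref{trim}) converge
to $x^*$ in probability, uniformly on bounded intervals. Under
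(\ref{growth}) alone, there is a balanced filter that is continuous up
to a possible explosion time, and an explosion can occur only after
lock has been lost.
\end{theorem}

An explosion plays no role in what follows. The proof of Lemma
\ref{lem:comp} uses $x^*$ only before it. Moreover, freezing $x^*$ at
$S_N$ gives filters that are continuous on $[0,\infty)$ and hold lock
at least until $\tau^*\wedge S_N$, which increases to $\tau^*$.

\subsection{Optimality of the balanced filter}

Let $\hat x$ be any filter. Lemma \ref{lem:comp} with $S=\infty$ gives
$P(\tau^*<\tau)\le\frac12$, and also $P(\tau^*<\tau)<P(\tau<\tau^*)$
unless $\hat x=x^*$. With $S=t$ it gives
\begin{equation}\label{two}
 P(\tau\le t)\ge P(\tau\le\tau^*\le t)\ge\tfrac12P(\tau^*\le t).
\end{equation}

To compare the means, define $V_T(\xi,s)$ like $V(\xi,s)$, but with the
duration of lock truncated at $T$. Then $V_T\le T$, and $V_T$ increases
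to $V$ as $T\to\infty$. Let $\vartheta\ge\tau^*$ be a stopping time of
$(x,y)$, and condition on the history of $(x,y)$ up to $\vartheta$. The
future is then the system (\ref{model}) started from
$(x(\vartheta),\vartheta)$, and $\hat x$, with the past measurements
frozen, is a filter for that system. Since
$\tau\wedge T\le\vartheta+[(\tau-\vartheta)\wedge T]\,1_{\{\tau>\vartheta\}}$,
we obtain
\begin{equation}\label{restart}
 E[\tau\wedge T]\le E\vartheta+E\big[V_T(x(\vartheta),\vartheta);\ \tau>\vartheta\big],
 \qquad P(\tau>\vartheta)\le\tfrac12 .
\end{equation}
Taking $\vartheta=\tau^*$ and the supremum over $\hat x$ gives
\begin{equation}\label{mean}
 V_T(x_0,0)\le E\tau^*+\tfrac12\sup_{\xi,s}V_T(\xi,s).
\end{equation}
The same holds from any initial data $(\xi,s)$, with the MTLL
$E_{\xi,s}\tau^*$ of the corresponding balanced filter. Hence
$\sup V_T\le2\sup E_{\xi,s}\tau^*$, and we may let $T\to\infty$.

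We call the model \emph{shift-invariant} if it is autonomous and
\begin{equation}\label{shift}
 m(x)=m_0+m_1x,\qquad h(x+b)=O(b)h(x)+v(b)\quad\text{for all }x,b,
\end{equation}
where $O$ and $v$ are Borel and $O(b)$ is an orthogonal matrix. Linear
$h$ and $h(x)=(\sin x,\cos x)$ are examples. In such a model the
substitution
\[
 x'(t)=x(t)+be^{m_1t},\qquad dy'=O(be^{m_1t})\,dy+v(be^{m_1t})\,dt
\]
turns the system started at $x_0$ into the system started at $x_0+b$,
and it preserves the filtration of the measurements. So $V_T$ is
constant, and (\ref{mean}) gives $V\le2E\tau^*$.

Suppose instead that the model is autonomous, that $h$ is arbitrary,
and that for some $\kappa>0$
\begin{equation}\label{stable}
 (x-x_0)\,m(x)\le-\kappa(x-x_0)^2\quad\text{for all }x.
\end{equation}
We may assume $x_0=0$ and $E\tau^*<\infty$. Let $\vartheta$ be the
first visit of $x$ to $0$ at or after $\tau^*$. Then (\ref{restart})
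gives $V_T(0,0)\le E\vartheta+\frac12V_T(0,0)$, so $V\le2E\vartheta$. Put
$\lambda=\eps\sigma$, and define $g$ on $[0,\infty)$ by $g(0)=0$ and
\[
 g'(\xi)=\frac2{\lambda^2}\int_\xi^\infty e^{-\kappa(u^2-\xi^2)/\lambda^2}\,du
 \le\frac1\lambda\sqrt{\frac\pi\kappa}.
\]
Then $\frac12\lambda^2g''+mg'\le\frac12\lambda^2g''-\kappa\xi g'=-1$. By
It\^o's formula, the mean time to reach $0$ from $\xi>0$ is at most
$g(\xi)$, and likewise at most $g(|\xi|)$ from $\xi<0$. It\^o's formula
for $x^2$ and Fatou's lemma give $E\,x(\tau^*)^2\le\lambda^2E\tau^*$.
Therefore
\[
 E(\vartheta-\tau^*)\le\frac1\lambda\sqrt{\frac\pi\kappa}\;E|x(\tau^*)|
 \le\sqrt{\pi E\tau^*/\kappa}.
\]
The same estimate for $x^2$, applied to the filter $\hat x\equiv0$,
shows that $V\ge a^2/\lambda^2$. So $V$, and with it $E\tau^*$, tends to
infinity as $\eps\to0$. This completes the proof of our main result.

\begin{theorem}\label{th:opt}
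Consider the model (\ref{model}), (\ref{growth}) with arbitrary
$\eps,\sigma,\rho,a>0$. Let $\tau^*$ and $\tau$ be the times to lose
lock of the balanced filter $x^*$ and of any filter $\hat x$.
\begin{enumerate}
\item[(i)] $P(\tau<\tau^*)>P(\tau^*<\tau)$, unless $\hat x=x^*$ almost
surely.
\item[(ii)] $P(\tau^*\le t)\le2P(\tau\le t)$ for every $t$.
\item[(iii)] $\sup_{\xi,s}V(\xi,s)\le2\sup_{\xi,s}E_{\xi,s}\tau^*$.
\item[(iv)] If the model is shift-invariant, then $E\tau\le2E\tau^*$
for every $x_0$.
\item[(v)] If the model is autonomous and (\ref{stable}) holds, then
$E\tau\le2E\tau^*+2\sqrt{\pi E\tau^*/\kappa}$. In particular,
$V\le(2+o(1))E\tau^*$ as $\eps\to0$.
\end{enumerate}
\end{theorem}

\section{Phase estimation}\label{sec:phase}

Suppose that $m$ and $h$ have period $2a$ in $x$, so that the lock
interval is one period. By (\ref{growth}) they are bounded. The two
exit points $x^*(\tau^*)\pm a$ differ by a period. By the strong Markov
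property, the conditional law of the increments of $(x,y)$ after
$\tau^*$, given the past, then depends only on $\tau^*$ and
$x^*(\tau^*)$. Conditioning on that past and applying (\ref{bal}), we
get
\begin{equation}\label{ncbal}
 E[\chi\,\Phi;\ \tau^*<\infty]=0
\end{equation}
for every bounded measurable function $\Phi$ of $\tau^*$, of the entire
path $y$, and of the increments $x(\tau^*+\cdot)-x(\tau^*)$.

A \emph{smoother} is a continuous process that is a measurable function
of the entire path $y$. By (\ref{ncbal}), the proof of (\ref{comp})
applies when $\hat x$ is a smoother. Freezing the past measurements
turns a smoother into a smoother for the restarted system. Hence
(\ref{two}), (\ref{restart}) and (\ref{mean}) hold for smoothers, with
$V_T$ defined as a supremum over smoothers.

Equation (\ref{ncbal}) also identifies the filter. Let $p(\xi,t)$ be
the ordinary posterior density of $x(t)$ on $\R$ given $\mathcal Y_t$,
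with no absorption, and put
\begin{equation}\label{q}
 q(\xi,t)=\sum_{j\in\mathbb Z}(-1)^jp(\xi+2ja,t).
\end{equation}
Let $f$ be a bounded Borel function with $f(\xi+2a)=-f(\xi)$. On
$\{\tau^*\le t\}$,
\[
 f(x(t))=\chi\,f\big(x^*(\tau^*)+a+x(t)-x(\tau^*)\big).
\]
By (\ref{ncbal}), the paths that have lost lock contribute nothing to
$E[f(x(t))\mid\mathcal Y_t]$. Since $f$ is arbitrary on one period,
\begin{equation}\label{killed}
 q(\xi,t)\,d\xi=P\big(x(t)\in d\xi,\ \tau^*>t\mid\mathcal Y_t\big)
 \qquad\text{for }|\xi-x^*(t)|<a.
\end{equation}
The right side has a density that is positive almost everywhere on this
interval. Indeed $\Lambda>0$, and a Brownian bridge from $x_0$ to such
a point $\xi$ stays at distance less than $a$ from $x^*$ with positive
probability. We have proved the following.

\begin{theorem}\label{th:per}
Let $m$ and $h$ be bounded Borel functions of period $2a$ in $x$. Then
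parts (ii)--(iv) of Theorem \ref{th:opt} remain true when the
competitors are smoothers, with $V$ defined accordingly. For each
$t>0$, almost surely, $q(\cdot,t)$ is positive almost everywhere on
$(x^*(t)-a,x^*(t)+a)$ and negative almost everywhere on the two
adjacent intervals of length $2a$.
\end{theorem}

The ends of the lock interval thus follow the sign changes of $q$,
which up to normalization is an antiperiodic solution of the linear
Zakai equation.

\subsection{Comparison with the PLL and the MNE filter}

We now take the Brownian phase model considered in \cite{FS} and
\cite{EBS},
\begin{equation}\label{phase}
 m=0,\qquad h(x)=(\sin x,\cos x),\qquad \sigma=\rho=1,\qquad a=\pi.
\end{equation}
The first order PLL is $d\hat x=\cos\hat x\,dy_1-\sin\hat x\,dy_2$ with
$\hat x(0)=x_0$. Its error solves $de=-\sin e\,dt+\sqrt2\,\eps\,d\tilde w$
for a standard Brownian motion $\tilde w$. This equation is symmetric
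under reflection about $\pi$ or $-\pi$, and $\sgn\cos(e/2)$ changes sign
under either reflection. By the reflection principle and
(\ref{killed}),
\begin{equation}\label{pll}
 P(\tau_{\rm PLL}>t)=E\,\sgn\cos\frac{x(t)-\hat x(t)}2
 \le E\int_0^{2\pi}|q(\xi,t)|\,d\xi=P(\tau^*>t).
\end{equation}
The MTLL of the loop is classical (compare \cite{Viterbi}). Solving
$\eps^2g''-\sin e\;g'=-1$ with $g(\pm\pi)=0$ gives
\begin{equation}\label{pllmean}
 E\tau_{\rm PLL}=\frac1{\eps^2}\int_0^\pi\!\!\int_0^ue^{(\cos v-\cos u)/\eps^2}\,dv\,du
 \sim\frac\pi2\,e^{2/\eps^2}.
\end{equation}

The MNE filter is $\tilde x(t)=\phi(t)$, where $\phi$ minimizes
\begin{equation}\label{energy}
 \frac12\int_0^t\dot\phi^2\,ds-\int_0^th(\phi)\cdot dy
\end{equation}
over $\phi\in H^1[0,t]$ with $\phi(0)=x_0$. This is half the noise
energy, without the terms that do not depend on $\phi$. The last
integral is defined by parts, and minimizers exist by the direct
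method. Ties may be broken by any measurable causal rule. The process
$\tilde x$ may jump, and we put
$\tilde\tau=\inf\{t:|x(t)-\tilde x(t)|\ge\pi\}$. To bound $E\tilde\tau$
we use measurements that lie midway between two opposite signal paths.
Let
\[
 u(t)=2\arctan e^t,\qquad z(t)=\tfrac12\big[h(u(t))+h(-u(t))\big]=(0,-\tanh t),
 \qquad\gamma=\pi-u(2).
\]
Then $\dot u=\sin u=1/\cosh t$ and $\cos\gamma=\tanh2$.

\begin{lemma}\label{lem:mne}
There is $\delta>0$ with the following property. Let $y$ be continuous,
with $|y(t)-y(0)-\int_0^tz\,ds|\le\delta$ on $[0,2]$. If $\phi$
minimizes (\ref{energy}) on $[0,2]$ among the paths with the same
initial value as $\phi$, then $|\phi(2)|>\gamma+\delta$.
\end{lemma}

\begin{proof}
First let $\dot y=z$. The functional is
$F(\phi)=\int_0^2(\frac12\dot\phi^2+\tanh t\,\cos\phi)\,dt$. Its
minimizers are smooth and satisfy $\ddot\phi=-\tanh t\,\sin\phi$ and
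$\dot\phi(2)=0$. Suppose $|\phi(2)|\le\gamma$. Since $F$ is even, we may
take $\phi(2)\ge0$. If $\phi(2)=0$, then $\phi\equiv0$. Otherwise $\phi$
has no zero in $(0,2)$, because $\dot\phi\ne0$ at such a zero, and
reversing the sign of $\phi$ after it would give a minimizer with a
corner. The path is concave while $0<\phi<\pi$, so going backward from
$t=2$ it cannot increase. In both cases $0\le\phi\le\gamma$ on $[0,2]$.

Take the variation $f(t)=\sin(\pi t/4)$. Both $f^2$ and $\tanh t$
increase on $[0,2]$, and $\int_0^2f^2\,dt=1$. By Chebyshev's integral
inequality, the second variation satisfies
\[
 \int_0^2\big(\dot f^2-\tanh t\,\cos\phi\;f^2\big)\,dt
 \le\frac{\pi^2}{16}-\frac12\tanh2\,\log\cosh2<0.617-0.638<0 .
\]
This contradicts minimality. So $|\phi(2)|>\gamma$ when $\dot y=z$.

For $y$ as in the lemma, integration by parts shows that (\ref{energy})
differs from $F$ by at most $\delta(1+\sqrt2\,\|\dot\phi\|_{L^2})$. If
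the lemma were false, there would be $\delta_n\to0$ and corresponding
minimizers $\phi_n$ with $|\phi_n(2)|\le\gamma+\delta_n$. Comparison
with constant paths bounds them in $H^1$. A subsequence converges
weakly and uniformly to some $\phi$ with $|\phi(2)|\le\gamma$. For any
$\psi\in H^1$ with $\psi(0)=\phi(0)$, compare $\phi_n$ with
$\psi+\phi_n(0)-\phi(0)$. Lower semicontinuity gives
$F(\phi)\le F(\psi)$, which contradicts the first part.
\end{proof}

For $M>1$ let $u_M$ be the continuous path that equals $u$ on
$[-M+1,2]$, is linear on $[-M,-M+1]$, and vanishes at $-M$. As
$M\to\infty$,
\[
 J_M=\frac12\int_{-M}^2\big(\dot u_M^2+|z-h(u_M)|^2\big)\,dt
 \longrightarrow\int_{-\infty}^2\frac{dt}{\cosh^2t}=1+\tanh2 .
\]
The path $-u_M$ gives the same value $J_M$.

Divide time into blocks of length $M+2$. Fix one block, relabel it as
$[-M,2]$, and condition on the history of $(x,y)$ before it. After
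shifting the phase and rotating the measurements, we may assume
$x(-M)=0$. Let $P'$ be the conditional law of $x$ and of the increments
of $y$ on the block. Let $Q_\pm$ be their laws when
\[
 dx=\pm\dot u_M\,dt+\eps\,dw,\qquad dy=z\,dt+\eps\,d\nu .
\]
By Girsanov's theorem, under $Q_\pm$,
\[
 \eps^2\log\frac{dQ_\pm}{dP'}=\frac12\int_{-M}^2\big(\dot u_M^2+|z-h(x)|^2\big)\,dt
 +\eps\int_{-M}^2\big(\pm\dot u_M\,dw+(z-h(x))\cdot d\nu\big),
\]
which tends to $J_M$ in probability as $\eps\to0$. With
$Q_\pm$-probability tending to one, $|x(2)\mp u(2)|<\delta$ and $y$
satisfies the hypothesis of Lemma \ref{lem:mne}. The final piece of a
minimizer is a minimizer for its own initial value, so in that case
$|\tilde x(2)|>\gamma+\delta$, whatever the history.

The variable $\tilde x(2)$ has the same law under $Q_+$ and $Q_-$,
because the measurements do. So for one of the two signs,
$Q_\pm(\mp\tilde x(2)>\gamma+\delta)\ge\frac12-o(1)$. For that sign the
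error at the end of the block exceeds $u(2)+\gamma=\pi$ in modulus with
$Q_\pm$-probability at least $\frac12-o(1)$. All these estimates are
uniform in the history. Given $\eta>0$, it follows that for small
$\eps$ every block ends out of lock with conditional probability at
least $\frac13e^{-(J_M+\eta)/\eps^2}$. Hence
\[
 E\tilde\tau\le3(M+2)\,e^{(J_M+\eta)/\eps^2}.
\]
Letting $\eps\to0$, then $\eta\to0$ and $M\to\infty$, and recalling
(\ref{pll}) and (\ref{pllmean}), we arrive at the following.

\begin{theorem}\label{th:mne}
In the model (\ref{phase}), $P(\tau^*>t)\ge P(\tau_{\rm PLL}>t)$ for all
$t$ and $\eps$. Moreover,
\[
 \limsup_{\eps\to0}\eps^2\log E\tilde\tau\le1+\tanh2<2\le
 \liminf_{\eps\to0}\eps^2\log E\tau^* .
\]
\end{theorem}

\section{Discussion}

We have shown that a scalar diffusion (\ref{model}), (\ref{growth}) can
be tracked with at most twice the minimal probability of losing lock,
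at every noise level, by one filter for all horizons. The reason is
that when the balanced filter fails, the signal is equally likely to be
at either of two points a full lock interval apart, and no estimator
can cover both. The MNE filter follows the peak of the posterior
density, whereas loss of lock is decided in its tails. The Gaussian
approximation about the peak, on which the last step of \cite{FS}
rests, misses the rare measurements that split the posterior into two
modes. Theorem \ref{th:mne} shows that these measurements change even
the exponential rate. That theorem concerns the first exit of the
causal MNE filter, and makes no claim about the MNE smoother.

The constant in Theorem \ref{th:opt}(ii) cannot be lowered for the
balanced filter. Take $m(x)=\sgn x$, $h=0$ and $x_0=0$. By symmetry
$x^*\equiv0$. As $\eps\to0$, the signal converges in law to the paths
$t$ and $-t$, each with probability $\frac12$. For fixed $t>a$ we
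therefore have $P(\tau^*\le t)\to1$, while the filter $\hat x(s)=s$ has
$P(\tau\le t)\to\frac12$. In this example $V\to\infty$, but
$E\tau^*\le a$ by Tanaka's formula. So a bound on the ratio of the mean
times from a prescribed initial state needs some hypothesis, such as
those in parts (iv) and (v).

The balanced filter is exactly optimal in the pairwise sense of Theorem
\ref{th:opt}(i), but we do not claim that it maximizes the MTLL itself.
Like the MNE filter, it is computed from an infinite-dimensional
recursion. The scheme (\ref{trim}) adds one scalar monotone equation to
each step of a solver for Zakai's equation. Its rate of convergence,
and an extension to vector signals such as those of second order loops,
remain open.

\end{document}
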